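# Packing Steiner Trees: The Limits of Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V,E)$ be a graph with nonnegative edge weights and let $T_1,\dots,T_N\subseteq V$ be nets. The weighted Steiner tree packing problem with unit capacities asks for edge-disjoint Steiner trees, one for each net, of minimum total weight. We study relaxations of this problem that may depend on the graph and the nets, but not on the weights. We consider the smallest case in which nets interact: two disjoint nets with two terminals each in the complete graph $K_n$. For 0/1 weights this case is solvable in randomized polynomial time. We prove that, for some constant $\alpha>0$ and all large $n$, every semidefinite relaxation of size at most $2^{n^\alpha}$ has integrality gap greater than $n^\alpha$, already for 0/1 weights. The bound carries over to larger disjoint net lists with at most $n/2$ terminals, and to an instance on a two-layer grid. For the two nets in $K_n$ we also give a linear relaxation of polynomial size with gap $O(n^4)$. Thus the polynomial order of the gap is correct.

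## 1 Introduction

Given a graph and a list of node sets, called nets, the *Steiner tree packing problem* asks for Steiner trees for all nets that together respect the edge capacities. The problem models the routing phase of VLSI design. Grötschel, Martin and Weismantel [GMW96] introduced the associated polyhedron and studied its *joint inequalities*, which involve at least two nets. Their grid inequalities give the basic example. In a narrow grid, two nets with alternating terminals cannot both be routed, so every packing uses an edge outside the grid.

It is natural to ask whether such inequalities have to be generated one by one. For a single net with two terminals, a small flow formulation replaces all cut inequalities. Can a small linear or semidefinite program with auxiliary variables replace the joint inequalities, at least approximately?

The decisive case is that of two nets with two terminals each, the *shortest two edge-disjoint paths problem*. Its infeasible instances are completely understood [S80], [T80]. Björklund and Husfeldt [BH19] solved it in randomized polynomial time for unit weights and hence, by subdividing edges, for 0/1 weights; see [M26] for recent algorithmic work. So computational hardness gives no reason to expect a negative answer.

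We show that the answer is negative nevertheless. On $K_n$ with unit capacities, no weight-independent semidefinite relaxation of size $2^{n^\alpha}$ approximates the optimum within a factor $n^\alpha$. Here $\alpha>0$ is a small absolute constant. The failure occurs on inequalities of the same form as the grid inequalities, with the grid replaced by a planar graph of maximum degree three.

Lower bounds on formulations go back to Yannakakis [Y91]. Exponential bounds for linear programs were proved in [FMPTW15] and, for the matching polytope, by Rothvoß [R17]. Lee, Raghavendra and Steurer [LRS15] proved superpolynomial bounds for semidefinite programs by a transfer from the degree of sums of squares. Recently, exponential semidefinite bounds were obtained for matching [O26] and for constraint satisfaction [KL26]; see also [E26]. We know of no superpolynomial semidefinite bound for two disjoint paths with nonnegative weights common to both nets.

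Our proof uses several known ideas. The transfer principle is that of [LRS15]. We prove the exponential version we need from scratch, but do not claim the principle as new. Comparing configurations with few and with many violations is central in [R17] and [GJW18]. Hidden paths were used for lower bounds in [A83], the search for a crossing of two curves was studied in [ADD16], and our use of Markov's inequality follows [NS94]. The main new ingredients are a planar system of curves whose unavoidable crossing cannot be certified in low degree, and its realization by subcubic planar graphs.

Section 2 fixes the notation and states the results. Section 3 proves the degree bound, and Section 4 the transfer theorem. Section 5 combines the two. Section 6 presents the compact relaxation.

## 2 Definitions and Notation

All capacities are equal to one. A *packing* for a net list $\mathcal N=\{T_1,\dots,T_N\}$ is a tuple of pairwise disjoint edge sets $S_1,\dots,S_N$ such that $S_j$ connects $T_j$. As in [GMW96], $\mathrm{STP}(G,\mathcal N,\mathbb 1)\subseteq\mathbb R^{\mathcal N\times E}$ is the convex hull of the incidence vectors of packings. Every net has at least two terminals. The *basic instance* consists of $K_n$ and the two disjoint nets $\{s_1,t_1\}$ and $\{s_2,t_2\}$.

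An edge set $F$ that contains no packing is an *obstruction*. It gives the valid inequality
$$x(\bar F):=\sum_{j=1}^N x^j(E\setminus F)\ \ge\ 1. \tag{2.1}$$
In the terminology of [GMW96], $F$ is the *zero graph* of this inequality.

Suppose that $(V,F)$ has maximum degree three and is embedded in a disc, with $s_1,s_2,t_1,t_2$ on the boundary in this order and of degree one. Edge-disjoint paths for the two nets would then be node-disjoint, which is impossible. We call such an $F$ a *planar obstruction*.

**Definition 2.1** *A **semidefinite relaxation of size $r$** is a set $Q\supseteq \mathrm{STP}(G,\mathcal N,\mathbb 1)$ that is an affine image of the intersection of an affine space with the cone of positive semidefinite (psd) $r\times r$ matrices. Its **gap** is the infimum of all $\rho$ such that, for every $w\in\mathbb R^E_+$, the minimum weight of a packing is at most $\rho\cdot\inf_{x\in Q}\sum_j w^Tx^j$.*

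This includes every linear relaxation with $r$ inequalities, among them $0\le x\le 1$, and any number of auxiliary variables and equations.

**Theorem 2.2** *There is a constant $\alpha>0$ such that the following holds for all sufficiently large $n$. For every semidefinite relaxation $Q$ of the basic instance of size at most $2^{n^\alpha}$, there are a planar obstruction $F$ and a point $x\in Q$ with $x(\bar F)<n^{-\alpha}$. In particular, the gap of $Q$ exceeds $n^\alpha$.*

**Theorem 2.3** *The basic instance has a linear relaxation with $O(n^6)$ inequalities that implies $x(\bar F)=\Omega(n^{-3})$ for every obstruction $F$. Its gap is $O(n^4)$.*

The *psd rank* of a nonnegative matrix $W$ is the least $r$ such that $W(x,y)=\operatorname{tr}(A(x)B(y))$ with psd $r\times r$ matrices $A(x)$ and $B(y)$. We need one direction of the standard factorization theorem [GPT13], [FMPTW15].

**Lemma 2.4** *Suppose that a semidefinite relaxation of size $r$ satisfies $x(\bar F)\ge\delta$ for all $F$ in some family. Then the matrix $(\chi^P(\bar F)-\delta)$, indexed by the packings $P$ and the members $F$ of the family, has psd rank at most $r+1$.*

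**Proof.** Restrict to the smallest face of the psd cone that contains all feasible matrices. Then a strictly feasible matrix exists. By duality, $x(\bar F)-\delta=\operatorname{tr}(XB_F)+\mu_F$ for every feasible $X$ with image $x$, where $B_F$ is psd and $\mu_F\ge0$. Take $\operatorname{diag}(X_P,1)$ and $\operatorname{diag}(B_F,\mu_F)$, where $X_P$ is a preimage of $\chi^P$. $\square$

A function of several variables with values in a Euclidean space has *degree at most $k$* if it is a sum of functions that depend on at most $k$ variables each. Norms of matrices are Frobenius norms. All constants in $O(\cdot)$ are absolute.

## 3 Link Systems and a Degree Bound

We first study a model in which the two nets are routed along prescribed curves.

**Definition 3.1** *A **link system** lies in a disc with $s_1,s_2,t_1,t_2$ on the boundary in this order. Each $s_j$ is joined to $t_j$ by a chain that alternates between connectors and links.*

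- *A **connector** is a fixed arc. Connectors are pairwise disjoint and meet curves only as the chain prescribes.*
- *A **link** has two fixed ends and a nonempty finite set of arcs between them, its **curves**. Each curve is divided into consecutive **pieces**.*

*All arcs are simple and piecewise smooth. Apart from the common ends of a link, curves meet only in finitely many proper crossings. Each crossing lies on exactly two curves, in the interior of a piece of each. The **size** of the system is the total number of curves, pieces and crossings.*

A *configuration* $z$ has one variable for each link and one for each piece. A link takes one of its curves or the value $\bot$, a *jump*. A piece is *lifted* or not. A piece is *active* if its curve is chosen and it is not lifted. We define $\operatorname{cost}(z)$ as the sum of

- the number of jumps,
- the number of lifted pieces on chosen curves, and
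- the number of crossings between two active pieces.

Note that one lifted piece can pay for many crossings.

**Theorem 3.2** *For every sufficiently large $k$ there is a link system of size $k^{O(1)}$ with the following property. If $\psi$ has degree at most $k$, $\delta\in[0,1]$, and*
$$\bigl|\,\|\psi(z)\|^2-(\operatorname{cost}(z)-\delta)\bigr|\le 1/k\quad\text{for all configurations } z, \tag{3.1}$$
*then $\delta=O(1/k)$.*

### The construction

Set
$$R=k^{10},\quad D=2R+1,\quad q=k^{26},\quad m=k^{210},\quad m'=k^{41}.$$

*Stations and windows.* We use the vertical lines with abscissae $0$ and $1$, and the strip between them. There are *levels* $t=0,\dots,D+1$ at increasing positive heights. Level $t$ lies on the line $t\bmod 2$ and consists of points called *stations*. Level $0$ has one station, levels $1,\dots,D$ have $m$ each, and level $D+1$ has $mm'$.

Very close to each station, on its line, we place $q$ disjoint intervals called *windows*. On level $0$ we place only one. From bottom to top, a window contains its bottom end, a *lower gate*, an *upper gate* and its top end. The gates are disjoint subintervals.

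*Links.* Each window on levels $1,\dots,D$ is a link. The window itself is one of its curves, called *straight*. On level $D+1$ we form $m'$ groups of $m$ consecutive stations. The windows of a group are covered by one vertical segment. This segment is the only, straight, curve of a link called an *exit*. The window on level $0$ gives a link from the point $(2,0)$ to the top end of that window.

Net 1 runs from $s_1=(2,-1)$ to $(2,0)$, through the link on level $0$, and up line $0$ to $t_1$. Net 2 runs from $s_2=(1,-1)$ up line $1$ to $t_2$. The terminals alternate on the boundary of a large rectangle.

*Hooks.* Let $h,i,j$ be windows on levels $t-1,t,t+1$, where $1\le t\le D$. Link $i$ receives a curve with three parts, the *hook* $(h,i,j)$:

1. a segment from the bottom of $i$ to the upper gate of $h$;
2. a semicircle outside the strip to the lower gate of $j$;
3. a segment to the top of $i$.

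The link on level $0$ has one hook for each window $j$ on level $1$. It consists of a segment from $(2,0)$ to the lower gate of $j$, followed by a segment to the top of the window on level $0$. Every hook uses its own points in the gates, chosen in general position. Any two curves then cross $O(1)$ times.

*Pieces.* A *guide* is a segment joining stations on consecutive levels, or a semicircle outside the strip joining stations two levels apart. A *hub* is a point off the two lines in which two guides meet. Two guides share at most one hub. Choose small disjoint discs around the hubs.

Each part of a hook on levels $1,\dots,D$ follows one guide. By placing the windows close enough to their stations, we ensure two properties.

- A part meets the disc of a hub in a single arc if its guide passes through the hub, and misses the disc otherwise.
- Two parts whose guides have no common station meet only inside the discs.

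We cut these hooks into pieces at the boundaries of the discs. Every other curve is a single piece. The system has size $k^{O(1)}$.

A *route* $y=(y_0,\dots,y_{D+1})$ has one window on each level. For $1\le t\le D+1$ define a configuration $Z_t(y)$ as follows. The links $y_0,\dots,y_{t-1}$ take the hooks determined by their neighbours in $y$. The link containing $y_t$ jumps. All other links are straight, and no piece is lifted.

**Lemma 3.3** $\operatorname{cost}(Z_t(y))=1$.

**Proof.** Between $y_i$ and $y_{i+1}$ at most two chosen segments cross the strip. The first joins the upper gate of $y_i$ to the bottom of $y_{i+1}$. The second joins the top of $y_i$ to the lower gate of $y_{i+1}$. List them in this order for $i=0,1,\dots$. Their ends ascend on both lines, so they are disjoint.

The outer parts on either side of the strip occupy disjoint ranges of heights. Finally, the hooks meet the lines only in $y_0,\dots,y_t$, whose links are not straight. Hence only the jump is counted. $\square$

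### The degree bound

A *modification* assigns new values to some variables, and $z+\mu$ denotes the result of applying $\mu$ to $z$.

**Lemma 3.4** *Let $\Psi$ have degree at most $k$, and let $\mu_1,\dots,\mu_t$ modify disjoint sets of variables. Suppose that $\|\Psi\|\le K$ whenever any subset of them is applied to $z$. Then the differences $\Delta_j=\Psi(z+\mu_j)-\Psi(z)$ satisfy*
$$\text{(a)}\ \ \Bigl\|\sum_j\Delta_j\Bigr\|\le 2k^2K,\qquad\qquad \text{(b)}\ \ \sum_j\|\Delta_j\|^2\le16k^4K^2.$$

**Proof.** Fix a set $J$ of indices. Apply each $\mu_j$, $j\in J$, independently with probability $\lambda$. The expectation of $\Psi$ is a polynomial in $\lambda$ of degree at most $k$, bounded by $K$ on $[0,1]$. Its derivative at $0$ is $\sum_{j\in J}\Delta_j$. Markov's inequality for polynomials, applied to each scalar projection, bounds this sum by $2k^2K$. This gives (a).

Every signed sum of the $\Delta_j$ therefore has norm at most $4k^2K$. Averaging its square over the signs gives (b). $\square$

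The idea of the proof is as follows. A jump at an exit increases the cost by one if the route ends elsewhere. If the route ends at that exit, the jump is the entire cost. We show that a function of low degree cannot exploit this difference.

**Proof of Theorem 3.2.** By (3.1), $\|\psi(z)\|^2\le\operatorname{cost}(z)+1$. For an exit $b$, let $z+b$ be $z$ with a jump at $b$. If all exits are straight in $z$, set
$$g_b(z)=\psi(z+b)-\psi(z),\qquad g(z)=\frac1{\sqrt{m'}}\,(g_b(z))_b .$$
The function $g$ has degree at most $k$ in the remaining variables.

Let $y$ be a uniformly random route, and let $b$ be the exit containing $y_{D+1}$. Independently, choose $\tau$ uniformly from $\{1,3,\dots,2R-1\}$. Let $\mu_\tau$ turn the links $y_\tau$ and $y_{\tau+1}$ into jumps. We abbreviate
$$Z_t=Z_t(y),\qquad U_\tau=Z_D+\mu_\tau,\qquad V_\tau=Z_{D+1}+\mu_\tau .$$

**(1)** *If all exits are straight in $z$ and $\operatorname{cost}(z)\le m'$, then $\|g(z)\|=O(k^2)$. For fixed $z=Z_t$ with $t\le D$,*
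$$\mathbb E_b\|g_b(z)\|^2=1+O(1/k),\qquad \mathbb E_b\langle\psi(z+b),g_b(z)\rangle=1+O(1/k).$$

Apply Lemma 3.4 to the $m'$ jumps at exits, with $K=O(\sqrt{m'})$. Part (b) gives the first claim. Part (a) gives $\|\mathbb E_b\,g_b(z)\|=O(k^2/\sqrt{m'})$.

For $z=Z_t$, the costs of $z$ and $z+b$ are $1$ and $2$. Hence
$$1+O(1/k)=\|\psi(z+b)\|^2-\|\psi(z)\|^2=\|g_b(z)\|^2+2\langle\psi(z),g_b(z)\rangle .$$
The last term has mean $O(1/k)$, and both equations follow.

**(2)** $\ \mathbb E\|g(Z_D)-g(Z_\tau)\|^2=O(1/k^2)$.

Fix $y$, and apply Lemma 3.4 (b) to $g$, the configuration $Z_D$ and the $R$ modifications $\mu_\tau$. All costs are at most $2R+1$, so (1) allows $K=O(k^2)$. We obtain
$$\mathbb E_\tau\|g(U_\tau)-g(Z_D)\|^2=O(k^8/R).$$

Now fix $\tau$ and $y_0,\dots,y_\tau$. The configuration $U_\tau$ arises from $Z_\tau$ by a modification that depends only on $y_{\tau+1},\dots,y_D$. It consists of jumps at $y_{\tau+1}$ and $y_D$ and of the hooks in between. Choose $R$ such sequences uniformly, subject to having distinct windows on every level. Each of them is uniformly distributed, and they modify disjoint variables.

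Any subset of them produces cost $O(R^2D^2)\le m'$. Lemma 3.4 (b) therefore gives $\mathbb E\|g(U_\tau)-g(Z_\tau)\|^2=O(k^8/R)$. Since $R=k^{10}$, the claim follows.

**(3)** *For every $y$, $\ \|\mathbb E_\tau\psi(V_\tau)-\psi(Z_{D+1})\|=O(1/k)$.*

Apply Lemma 3.4 (a) to $\psi$, the configuration $Z_{D+1}$ and the modifications $\mu_\tau$. Here $K=O(\sqrt R)$, so the norm is $O(k^2/\sqrt R)$.

**(4)** *For all values of $\tau,y_0,\dots,y_\tau$ and $b$,*
$$\bigl\|\mathbb E[\psi(V_\tau)\mid\tau,y_0,\dots,y_\tau,b]-\psi(Z_\tau+b)\bigr\|=O(1/k).$$

Set $z=Z_\tau+b$. Then $V_\tau=z+\theta$, where the *tail* $\theta$ consists of a jump at $y_{\tau+1}$ and the hooks on levels $\tau+2,\dots,D$. A tail is determined by $y_{\tau+1},\dots,y_{D+1}$, with $y_{D+1}$ in $b$. Its *course* is the corresponding sequence of stations. A course has at most $2D$ guides.

Choose $q$ courses uniformly, subject to having distinct stations on every level. On each course choose $q$ tails uniformly, subject to having distinct windows on every level. For each of these $q^2$ tails $\theta$, let $P(\theta)$ be the set of its pieces that lie in the disc of a hub on a guide of another chosen course. A tail has at most $3D$ parts, so
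$$|P(\theta)|\le L:=6qD^2.$$
We also write $P(\theta)$ for the modification that lifts these pieces.

Apply any subset of the $q^2$ modifications $\theta+P(\theta)$ to $z$. A tail crosses no straight link, since it meets the lines only in its own windows. It lies above all hooks of $z$. Crossings between tails on different courses lie in lifted pieces. There are $O(q^3)$ pairs of tails on a common course, each with $O(D^2)$ crossings. Thus the cost is
$$O(q^2L+q^3D^2)=O(q^3D^2).$$
By Lemma 3.4 (a), the average of $\psi(z+\theta+P(\theta))$ over the $q^2$ tails is within $O(k^2D/\sqrt q)=O(1/k)$ of $\psi(z)$. Taking expectations gives
$$\|\mathbb E\,\psi(z+\theta+P)-\psi(z)\|=O(1/k). \tag{3.2}$$
Here $\theta$ is a uniformly random tail, and $P=P(\theta)$ depends on the other $q-1$ courses.

It remains to remove $P$. Fix $\theta$. Each other course is uniform among those that avoid the stations of $\theta$. Given one station of a guide, at most one choice of the other station makes it pass through a given hub. Hence each piece belongs to $P$ with probability at most $p=2qD/(m-1)$.

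Take $\nu=k^6L$ independent copies $P_1,\dots,P_\nu$ of $P$. They are pairwise disjoint except with probability at most $\nu^2Lp$. If they are disjoint, apply Lemma 3.4 (a) at $z+\theta$ with $K=O(\sqrt{\nu L})$. It shows that the average of $\psi(z+\theta+P_j)$ is within $O(k^2\sqrt{L/\nu})=O(1/k)$ of $\psi(z+\theta)$. In every case the distance is $O(\sqrt L)$. Therefore
$$\|\mathbb E_P\,\psi(z+\theta+P)-\psi(z+\theta)\|=O(1/k+\nu^2L^{3/2}p)=O(1/k+k^{209}/m)=O(1/k).$$
Together with (3.2), this proves (4).

To finish, set $v=g_b(Z_D)$ and $v_\tau=g_b(Z_\tau)$. The exit $b$ is uniform and independent of $\tau,y_0,\dots,y_D$. So (1) and (2) show that $\mathbb E\|v\|^2$ and $\mathbb E\|v_\tau\|^2$ equal $1+O(1/k)$, and that $\mathbb E\|v-v_\tau\|^2=O(1/k^2)$. Moreover, $\operatorname{cost}(V_\tau)=3$. Using (3), (2), (4) and (1) in this order, we obtain
$$\begin{aligned}
\mathbb E\langle\psi(Z_{D+1}),v\rangle
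&=\mathbb E\langle\psi(V_\tau),v\rangle+O(1/k)\\
&=\mathbb E\langle\psi(V_\tau),v_\tau\rangle+O(1/k)\\
&=\mathbb E\langle\psi(Z_\tau+b),v_\tau\rangle+O(1/k)\\
&=1+O(1/k).
\end{aligned}$$
By the Cauchy–Schwarz inequality, $\mathbb E\|\psi(Z_{D+1})\|^2\ge1-O(1/k)$. By Lemma 3.3 and (3.1), this expectation is at most $1-\delta+1/k$. Hence $\delta=O(1/k)$. $\square$

## 4 From Semidefinite Factorizations to Low Degree

Let $\mathcal A$ be a finite set of *labels*, and let $\Lambda$ be a number of *addresses*. We write $[\Lambda]=\{1,\dots,\Lambda\}$. There are $M$ *blocks*. A block $\beta$ has

- a finite set $Y_\beta$ of *positions*, disjoint from those of the other blocks;
- a set $\Sigma_\beta$ of at most $s$ *states*;
- an integer $k_\beta$ and, for each $\sigma\in\Sigma_\beta$, an injection $\pi_\sigma:[\Lambda]\times[k_\beta]\to Y_\beta$.

A *row* is an element $x=(x_\beta)$ of $\prod_\beta([\Lambda]\times\mathcal A^{k_\beta})$. A *column* $y$ assigns a label to every position. Given states $\sigma=(\sigma_\beta)$, addresses $a=(a_\beta)$ and a column $y$, define the row $x(\sigma,a,y)$ by
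$$x_\beta=\bigl(a_\beta,\ y(\pi_{\sigma_\beta}(a_\beta,1)),\dots,y(\pi_{\sigma_\beta}(a_\beta,k_\beta))\bigr).$$
All expectations in this section refer to uniform distributions.

We first treat a single block and omit the index $\beta$.

**Lemma 4.1** *Let $\omega\ge1$ and $\Lambda\ge4s^2\omega^2$. Let $A(x)$ be psd matrices, and set $A_\sigma(y)=\mathbb E_aA(x(\sigma,a,y))$. There are psd block matrices $\Gamma(y)$, with blocks indexed by $\{0\}\cup\Sigma$, such that*
$$A_\sigma=\Gamma_{00}+\omega^{-1/2}(\Gamma_{0\sigma}+\Gamma_{\sigma0})+\omega^{-1}\Gamma_{\sigma\sigma}\quad\text{for all }\sigma\in\Sigma, \tag{4.1}$$
*and $\mathbb E_y\|\Gamma(y)\|^2\le\mathbb E_x\|A(x)\|^2$.*

**Proof.** Set $\bar A=\mathbb E_xA(x)$ and $\Delta_\sigma=A_\sigma-\bar A$. For fixed $\sigma$, the label tuples at different addresses are independent and uniform. Therefore
$$\mathbb E_y\|\Delta_\sigma\|^2\le\Lambda^{-1}\,\mathbb E_x\|A(x)-\bar A\|^2. \tag{4.2}$$

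Define the symmetric matrices
$$e_0=\bar A^{1/2},\qquad f_\sigma=A_\sigma^{1/2}-e_0,\qquad e_\sigma=\omega^{1/2}f_\sigma,$$
and set $\Gamma_{ij}=e_ie_j$. Then $\Gamma$ is psd, and (4.1) holds because $(e_0+f_\sigma)^2=A_\sigma$.

We have $\Delta_\sigma=A_\sigma^{1/2}f_\sigma+f_\sigma e_0$. The inner product of the two summands is $\operatorname{tr}(f_\sigma A_\sigma^{1/2}f_\sigma e_0)\ge0$. Thus
$$\|A_\sigma^{1/2}f_\sigma\|^2+\|f_\sigma e_0\|^2\le\|\Delta_\sigma\|^2 .$$
Since $f_\sigma^2=A_\sigma^{1/2}f_\sigma-e_0f_\sigma$, this also gives $\|f_\sigma^2\|^2\le2\|\Delta_\sigma\|^2$. Consequently,
$$\|f_\sigma f_{\sigma'}\|^2=\operatorname{tr}(f_\sigma^2f_{\sigma'}^2)\le\|\Delta_\sigma\|^2+\|\Delta_{\sigma'}\|^2 .$$
Summing over the blocks of $\Gamma$ yields
$$\|\Gamma\|^2\le\|\bar A\|^2+(2\omega+2s\omega^2)\sum_\sigma\|\Delta_\sigma\|^2 .$$
By (4.2) and the choice of $\Lambda$, the expectation is at most $\|\bar A\|^2+\mathbb E\|A-\bar A\|^2=\mathbb E\|A\|^2$. $\square$

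**Theorem 4.2** *Let $\Lambda\ge64M^4s^2$, and let $W(x,y)\in[0,C]$ have psd rank at most $r$. Set $f(\sigma)=\mathbb E_{a,y}W(x(\sigma,a,y),y)$. For every integer $d\ge0$ there is a function $\psi$ of degree at most $d$ in the variables $\sigma_\beta$ such that*
$$\bigl|\,\|\psi(\sigma)\|-\sqrt{f(\sigma)}\,\bigr|\le\sqrt{Cr}\;2^{-d}\quad\text{for all }\sigma .$$

**Proof.** Write $W=\operatorname{tr}(AB)$. We first rescale the factors, in the spirit of [BDP15]. After restricting to the span of the ranges of the $A(x)$, their convex hull contains a positive definite matrix. Change the basis so that a matrix of maximum determinant in this hull is the identity. Optimality gives $\operatorname{tr}A(x)\le r$, so $\|A(x)\|\le r$. Since the identity is a convex combination of the $A(x)$, we also have $\operatorname{tr}B(y)\le C$.

Set $\omega=4M^2$, and apply Lemma 4.1 to the blocks one after another. At block $\beta$, the other remaining coordinates of $x$ and the labels of earlier blocks are fixed parameters. The step replaces dependence on $x_\beta$ by dependence on the labels of $Y_\beta$, and does not increase the mean squared norm. Identity (4.1) is linear in $\Gamma$, so it is preserved by the averages taken in later steps.

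We obtain psd matrices $\Gamma(y)$ with $\mathbb E\|\Gamma(y)\|^2\le r^2$. Their blocks are indexed by $J\in\prod_\beta(\{0\}\cup\Sigma_\beta)$. Let $|J|$ count the nonzero entries of $J$. Write $J\preceq\sigma$ if $J_\beta\in\{0,\sigma_\beta\}$ for all $\beta$. Then
$$\mathbb E_aA(x(\sigma,a,y))=\sum_{J,J'\preceq\sigma}\omega^{-(|J|+|J'|)/2}\,\Gamma_{JJ'}(y).$$

The numbers $\omega^{-(|J|+|J'|)/2}\,\mathbb E_y\operatorname{tr}(B(y)\Gamma_{JJ'}(y))$ form a psd matrix. They are therefore the inner products of vectors $\psi_J$, and
$$f(\sigma)=\Bigl\|\sum_{J\preceq\sigma}\psi_J\Bigr\|^2,\qquad\|\psi_J\|^2\le Cr\,\omega^{-|J|}.$$
Let $\psi(\sigma)$ be the sum of the terms with $|J|\le d$. At most $M^j$ indices $J\preceq\sigma$ have $|J|=j$. So the omitted terms have total norm at most $\sqrt{Cr}\sum_{j>d}2^{-j}$. $\square$

## 5 Joint Inequalities from Link Systems

We now realize a link system by a single planar graph. Its labellings will be the columns of Theorem 4.2, and pairs of paths will be the rows.

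The *sections* of a link system form a forest of depth three.

- The roots are the links.
- The children of a link are the pieces of all its curves.
- The children of a piece are its *passages*, one for each crossing on it.

We order the children so that the pieces of each curve, and the passages of each piece, occur in their natural order. Each link and each piece forms a block. The two passages of a crossing together form one block. The number $M$ of blocks depends only on the link system.

**Lemma 5.1** *Consider a link system of size $S$, and let $\Lambda\ge2$. There are graphs $T$ and $H$ with $(S\Lambda)^{O(1)}$ nodes, and an injection $\iota_z:V(T)\to V(H)$ for every configuration $z$, with the following properties.*

*(i) $H$ is a planar obstruction for its four terminals.*

*(ii) Each node of $T$ is either public or has a block $\beta$ and an address in $[\Lambda]$. All addresses of $\beta$ have the same number $k_\beta$ of nodes. The nodes of $H$ are partitioned into public nodes, including the terminals, and sets $Y_\beta$.*

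*(iii) $\iota_z$ maps public nodes to public nodes, independently of $z$. It maps the nodes of block $\beta$ into $Y_\beta$, in a way that depends on at most four fixed variables of $z$. These variables have at most $4(S+1)^2$ joint values.*

*(iv) For every choice of addresses $(a_\beta)$, the graph $T$ has node-disjoint paths for the two nets that use only public nodes and nodes with the chosen addresses. For every $z$, exactly $\operatorname{cost}(z)$ edges of these paths are mapped by $\iota_z$ to non-edges of $H$.*

**Proof.** *The template.* We define the *ladder* of a section recursively. It has two *rails*, the paths $u_1,\dots,u_\Lambda$ and $v_1,\dots,v_\Lambda$. It is entered at $u_1$ and left at $v_1$. For each address $a$, a *rung* leads from $u_a$ to $v_a$ through its own copies of the ladders of the children, in order. Consecutive parts are joined by single edges. If there are no children, the rung is one edge.

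The template $T$ consists of the two chains, with each link replaced by its ladder and each connector by an edge. The joining edges of rung $a$, and the rails of the child ladders on it, receive the block of the section and the address $a$. This applies to all copies of the section. The connectors and the rails of links are public.

*The drawing.* We build a second graph in the same way, except that a copy of a ladder may carry several *versions* of its family of rungs on the same rails. Blocks are assigned as in $T$. In an *open* version, the last edge of every rung stops short of the second rail.

- A link has one version for each curve, and one open version.
- A copy of a piece that lies on the version of its own curve has a *real* and an open version. Every other copy has a single *idle* version.
- A copy of a passage that lies on a real version of its piece has a real and an open version. Every other copy has a single idle version.

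Draw the version of a curve as $\Lambda$ parallel strands along the curve, numbered from left to right. In small discs around the ends of the link, join the strands to the rails in this order. Rungs of the same version then do not cross.

Insert the child ladders into each strand within a thin neighbourhood of it. A real version runs along its piece, or through its crossing. Idle ladders are tiny and are placed away from all crossings. Open rungs are tiny and are drawn next to their first rail. The chosen order of the children permits this.

The drawing has only two kinds of crossings. Near the ends of a link, edges of different versions of that link may cross. At a crossing of the link system, the real rungs of its two passages cross. In both cases the two edges belong to the same block.

*The graph $H$.* At a rail node with several versions, the rung edges are consecutive in the cyclic order. Merge them by a plane subcubic tree, attached to the rail node by one edge. Replace each crossing by two adjacent nodes of degree three, such that both crossing edges run through the new edge.

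Every edge of the drawing has become a path, and each such path has a portion used by no other. Subdivide these portions so that all paths have the same number $\ell\ge2$ of inner nodes. The last edge of an open rung becomes a pendant path with $\ell$ new nodes. Subdivide every edge of $T$ by $\ell$ nodes as well. New nodes inherit the block of their edge, and in $T$ also its address.

This is consistent, because paths that share inner nodes belong to the same block. The forest has depth three, so the sizes are $(S\Lambda)^{O(1)}$. Properties (i) and (ii) follow.

*The injections.* A configuration $z$ selects versions as follows.

- A link uses the version of its chosen curve, or the open version if it jumps.
- A piece of a chosen curve uses its open version if it is lifted, and its real version otherwise.
- A passage of an active piece uses its real version, with one exception. If both pieces at the crossing are active, a passage fixed in advance for that crossing uses its open version.

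All other copies that are encountered have only their idle version. The selected versions define $\iota_z$. Only one version of each copy is used, and no two selected edges cross. Hence $\iota_z$ is injective. Its restriction to a block depends on at most two link variables and two piece variables. This proves (iii).

For (iv), traverse each ladder by following the first rail to the rung with the chosen address, that rung, and the second rail back. The two paths visit exactly one copy of every section. They use one non-edge of $H$ for each section whose selected version is open. The number of these sections is $\operatorname{cost}(z)$. $\square$

For $\delta\in[0,1]$, let $W_{n,\delta}$ be the following matrix. Its rows are the pairs $(S_1,S_2)$ of node-disjoint paths for the basic instance. Its columns are the planar obstructions $F$. Its entries are $|(S_1\cup S_2)\setminus F|-\delta$.

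**Theorem 5.2** *There is a constant $\alpha>0$ such that, for all sufficiently large $n$ and $\delta=n^{-\alpha}$, the psd rank of $W_{n,\delta}$ exceeds $2^{n^\alpha}+1$.*

**Proof.** Take the link system of Theorem 3.2 for a parameter $k$, and let $S$ be its size. Apply Lemma 5.1 with $s=4(S+1)^2$ and $\Lambda=64M^4s^2$. Then $|V(H)|\le k^c$ for an absolute constant $c$. Choose $k$ maximal with $2k^{2c}\le n$, so that $k=n^{\Theta(1)}$. We show that $\delta=O(1/k)$ whenever $W_{n,\delta}$ has psd rank at most $2^{k/8}$. The theorem follows by taking $\alpha$ small enough.

Identify the public nodes with distinct nodes of $K_n$, respecting the terminals. Let $\mathcal A$ consist of the remaining nodes of $K_n$. The states of a block are the joint values of its variables in Lemma 5.1 (iii). The injections $\pi_\sigma$ are the restrictions of $\iota_z$. Every configuration $z$ thus determines a state vector $\sigma(z)$.

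Call a row or column of Section 4 *proper* if its labels are distinct. By Lemma 5.1 (iv), a proper row $x$ specifies two node-disjoint paths in $K_n$. A proper column $y$ specifies a copy of $H$, which is a planar obstruction. Let $W(x,y)$ be the corresponding entry of $W_{n,\delta}$ if both are proper, and $0$ otherwise. Then $W$ has entries in $[0,n]$ and psd rank at most $2^{k/8}$.

A random column is proper with some probability $p\ge1/2$. If $y$ is proper, then so is $x(\sigma(z),a,y)$, because $\iota_z$ is injective. In this case Lemma 5.1 (iv) shows that the entry equals $\operatorname{cost}(z)-\delta$. Therefore
$$f(\sigma(z))=p\,(\operatorname{cost}(z)-\delta).$$

Apply Theorem 4.2 with $d=\lfloor k/4\rfloor$. The function $z\mapsto\psi(\sigma(z))/\sqrt p$ has degree at most $k$. Its squared norm differs from $\operatorname{cost}(z)-\delta$ by
$$O\bigl(n\,2^{k/16-k/4}\bigr),$$
which is less than $1/k$ for large $n$. Theorem 3.2 gives $\delta=O(1/k)$. $\square$

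**Proof of Theorem 2.2.** If $Q$ satisfied $x(\bar F)\ge n^{-\alpha}$ for all planar obstructions, Lemma 2.4 would contradict Theorem 5.2. For the statement on the gap, use the weights $w=\chi^{E\setminus F}$ and inequality (2.1). $\square$

The same matrix occurs in other instances.

**Corollary 5.3** *For all sufficiently large $n$ the following statements hold.*

*(a) Let $\mathcal N$ be a disjoint net list in $K_n$ with at least two nets and at most $n/2$ terminals in total. Every semidefinite relaxation of size at most $2^{(n/2)^\alpha}$ has gap greater than $(n/2)^\alpha$.*

*(b) Let $G$ be the $n\times n\times2$ grid, with $s_1,t_1,s_2,t_2$ at the left ends of the first four rows of the upper layer. Every semidefinite relaxation for these two nets of size at most $2^{n^\alpha}$ has gap greater than $n^\alpha$.*

**Proof.** In both cases we map rows to packings and columns to obstructions, preserving the entries. Lemma 2.4 and Theorem 5.2 then apply.

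(a) Choose $s_j,t_j\in T_j$ for $j=1,2$. Use the basic instance on these four nodes and all non-terminals. Join the other terminals of $T_j$ to $s_j$ for $j=1,2$, and choose a spanning star of each further net. Add these edges to every packing and to every obstruction. They are pendant or lie in separate components, so obstructions remain obstructions.

(b) Represent node $i$ of $K_n$ by the tree consisting of row $i$ of the upper layer, column $i$ of the lower layer, and the edge between the layers at $(i,i)$. Represent the edge $ij$, $i<j$, by the edge between the layers at $(i,j)$. Node-disjoint paths become disjoint Steiner trees. Map $F$ to its representing edges together with all $n$ trees. The result is an obstruction, since contracting the trees would turn a packing in it into a packing in $F$. $\square$

## 6 A Compact Relaxation

We finally show that a polynomial gap can be achieved. We use local distributions in the manner of Sherali and Adams [SA90], together with the classical algebraic count of crossings (see [Tu70]).

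Orient the edges of $K_n$ arbitrarily. A packing contains two edge-disjoint paths. Let $f$ and $g$ be their signed incidence vectors. They are unit flows, and each pair $(f_e,g_e)$ takes one of the five values $(0,0)$, $(\pm1,0)$, $(0,\pm1)$.

The relaxation has a probability distribution on these values for every set of at most three edges, with consistent marginals. This defines a linear functional $\tilde{\mathbb E}$ on sums of functions of at most three edges. We require
$$\tilde{\mathbb E}[\varphi\cdot h]=0 \tag{6.1}$$
for every flow conservation equation $h=0$ of $f$ or $g$, and every $\varphi\in\{1\}\cup\{f_e,g_e:e\in E\}$. We also require
$$\tilde{\mathbb E}|f_e|\le x^1_e\le1,\qquad\tilde{\mathbb E}|g_e|\le x^2_e\le1 .$$
This is a relaxation with $O(n^6)$ inequalities.

We need the following theorem of Seymour [S80] and Thomassen [T80]; see [S03, Chapter 71]. The *cut condition* says that every cut has at least as many edges as the number of nets it separates.

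**Theorem 6.1** *Suppose that a connected graph satisfies the cut condition but has no edge-disjoint paths for $\{s_1,t_1\}$ and $\{s_2,t_2\}$. Then edges can be contracted to give a plane graph of maximum degree at most three in which $s_1,s_2,t_1,t_2$ are distinct, have degree at most two, and occur in this order on the outer face.*

**Proof of Theorem 2.3.** Let $x$ be feasible, let $F$ be an obstruction, and set $\eta=x(\bar F)$. We may assume that $F$ is maximal.

Suppose that $F$ violates the cut condition. The vectors $\tilde{\mathbb E}f$ and $\tilde{\mathbb E}g$ are unit flows that together put at most one unit on each edge. Hence $\eta\ge1$.

Otherwise all terminals lie in one component of $(V,F)$, and maximality implies that $(V,F)$ is connected. Let $K$ be the plane graph of Theorem 6.1, without loops. Attach to each terminal a pendant edge that leads to the boundary of a surrounding disc. It carries the fixed supply or demand of that terminal.

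At a node $v$ of degree three, list the edges $a,b,c$ clockwise and measure the flows outwards. Set
$$\Omega_v(f,g)=f_ag_b-f_bg_a,\qquad\Omega=\sum_v\Omega_v .$$

**(1)** *If real vectors $f,g$ on $K$ satisfy conservation, then $\Omega(f,g)=2\epsilon$ for a fixed sign $\epsilon$.*

Write $f$ and $g$ as differences of potentials on the regions of the disc. This assigns a point of $\mathbb R^2$ to every region. Up to a common sign, $\Omega_v$ is twice the signed area of the triangle formed by the three regions at $v$. Nodes of smaller degree enclose area zero. In the sum of the area formulas, each edge of $K$ cancels. What remains is twice the signed area enclosed by the four outer regions, which form a unit square.

**(2)** $\ |\tilde{\mathbb E}\,\Omega(f,g)-2\epsilon|=O(n^3\eta)$.

For each $e\notin F$, reroute $f_e$ and $g_e$ along a fixed path of $K$ between the images of the ends of $e$. This gives vectors $f',g'$ on $K$ that depend linearly on $f,g$. By (1), the quadratic polynomial $\Omega(f',g')-2\epsilon$ vanishes on the affine space defined by conservation in $K_n$. It is therefore a combination of the conservation equations with affine multipliers. So (6.1) gives $\tilde{\mathbb E}\,\Omega(f',g')=2\epsilon$.

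Every monomial of $\Omega_v(f',g')-\Omega_v(f,g)$ involves an edge $e\notin F$. Its expectation has absolute value at most $x_e^1+x_e^2$. Each such edge occurs in $O(n^2)$ monomials, with bounded coefficients. Summing over $v$ proves (2).

**(3)** $\ |\tilde{\mathbb E}\,\Omega(f,g)|\le6\eta$.

Set $\phi_v=f_a+f_b+f_c$ and $\gamma_v=g_a+g_b+g_c$. Consider values of the three edges for which both sums vanish. A flow that is nonzero there uses at least two of the edges, so only one of $f,g$ can be nonzero, and $\Omega_v=0$. In all cases, therefore, $|\Omega_v|\le\phi_v^2+\gamma_v^2$. This inequality involves only three edges, so it is preserved by $\tilde{\mathbb E}$.

Sum the conservation equations over the nodes contracted to $v$, and multiply by $\phi_v$. By (6.1),
$$\tilde{\mathbb E}\,\phi_v^2\le3\sum_e x_e^1,$$
where $e$ ranges over the edges outside $F$ that leave this node set. The same holds for $\gamma_v$ and $x^2$. Summing over $v$ proves (3).

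By (2) and (3), $\eta=\Omega(n^{-3})$.

Now let $w\ge0$, and let $\lambda$ be the least number such that the edges of weight at most $\lambda$ contain a packing. The optimum is at most $2n\lambda$. The edges of weight less than $\lambda$ form an obstruction, so the relaxation has value $\Omega(\lambda n^{-3})$. Hence the gap is $O(n^4)$. $\square$

## Conclusions

For two disjoint two-terminal nets in $K_n$, the best gap of a weight-independent relaxation is $n^{\Theta(1)}$. This holds for linear and semidefinite relaxations alike, and for all size bounds between a suitable multiple of $n^6$ and $2^{n^\alpha}$. The entire difficulty lies in the joint inequalities, since each of the two nets alone has an exact flow formulation.

The result does not limit cutting plane algorithms, which choose their inequalities after seeing the weights. It shows that this adaptivity cannot be replaced by a fixed small formulation.

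Two questions remain open. Our constant $\alpha$ is very small, and we have not tried to optimize it; the correct exponent of the gap is unknown. Also, although our zero graphs are planar, the graphs in which we route are not. It would be interesting to know whether a similar bound holds on a single-layer grid.
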